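# Sharp limits for conditional average treatment effect estimation from a marginal odds-ratio under bounded confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized trials typically publish one treatment effect for a whole population. Observational cohorts are large enough to study individual patients, but they are confounded. Van Amsterdam and Ranganath proposed estimating the conditional average treatment effect (CATE) from a cohort together with a trial's marginal odds-ratio. We determine the best worst-case accuracy of any method that uses this information. The outcome is binary, the observational distribution and the trial result are known exactly, and confounding is bounded by $\Lambda$ in the marginal sensitivity model.

If the conditional odds-ratio is constant, the marginal odds-ratio determines the CATE at each covariate value within a factor $\Lambda^2$, for covariates of any dimension. This factor is sharp even when the trial reports both event rates. Knowing the conditional odds-ratio gives the sharp factor $\Lambda$. Under the same assumptions, an explicit estimator that uses the trial's average treatment effect is more accurate than that average whenever the coefficient of variation of the CATE exceeds $(\Lambda-1)/(2\sqrt\Lambda)$. No estimator has a smaller threshold.

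Without a constant odds-ratio, marginal trial results do not lower the minimax error. Finally, for every $\Lambda>1$, maximum likelihood constrained to match the trial's odds-ratio exactly can be worse than the average treatment effect by an arbitrarily large factor.

## 1 Introduction

A patient who considers a treatment needs to know how much it will change their own risk. The relevant quantity is the conditional average treatment effect (CATE). Randomized controlled trials (RCTs) are rarely large enough to estimate it, so they report an average treatment effect (ATE) or an odds-ratio. Several clinical tools fill the gap by combining the trial's relative effect with risks learned from observational data.

Van Amsterdam and Ranganath [1] examined this practice. They studied the *offset assumption*, under which the odds-ratio is the same for all covariate values, and identified two obstacles. First, the marginal odds-ratio from the trial differs from the conditional odds-ratio that the model needs. Second, unobserved confounding biases the model even when the conditional odds-ratio is known. They proposed the marginally constrained model (MCM), which makes the fitted risks reproduce the trial's odds-ratio, and a constant-relative version (CR-MCM), which also imposes the offset assumption. In their experiments with one binary covariate, these models usually beat the ATE once the CATE varied enough. They left open whether the constraint helps under confounding in higher dimensions.

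Each obstacle has been studied separately. In Tan's marginal sensitivity model [2], where a parameter $\Lambda$ bounds the strength of confounding, sharp bounds on average and conditional effects are available from observational data [3–5]. These bounds use neither a trial nor the offset assumption, and they need not determine the sign of the CATE. The gap between the two odds-ratios has been approximated in terms of the variance of the risks [6, 7], but under confounding that variance is not identified.

In this work we treat the two obstacles together. Under the offset assumption, we show that the observational distribution and the marginal odds-ratio determine the CATE at each covariate value within a factor $\Lambda^2$. The factor does not depend on the covariate dimension, the degree of overlap or the size of the effect. It cannot be improved, whereas the conditional odds-ratio would give $\Lambda$. Non-collapsibility therefore squares the worst-case uncertainty.

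Next we find how much variation in the CATE is needed to guarantee an improvement over the ATE. Under the offset assumption, the standard deviation of the CATE must exceed $(\Lambda-1)/(2\sqrt\Lambda)$ times the absolute ATE. Without the assumption, it must exceed $(\Lambda-1)/(2\Lambda)$. For instance, suppose that a drug lowers risk by 5 percentage points on average and that $\Lambda=1.5$. With the offset assumption, a standard deviation of 1.03 points guarantees an improvement. The general threshold without it is 16.7 points.

Finally, we show that MCM and CR-MCM, with the constraint imposed exactly, do not reach these limits. Their relative error is unbounded for every $\Lambda>1$, even with one binary covariate and a correct offset assumption.

## 2 Offset models under bounded confounding

We consider a binary treatment $T$, binary potential outcomes $Y_0,Y_1$, an observed outcome $Y=Y_T$ and a covariate $X$ of any dimension. Statements about all $x$ hold almost everywhere. The observational distribution of $(X,T,Y)$ is $q$. We write

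$$e_t(x)=\Pr(T=t\mid x),\qquad q_t(x)=\Pr(Y=1\mid T=t,x),\qquad p_t(x)=\Pr(Y_t=1\mid x),$$

and assume that $e_t$ and $q_t$ lie strictly between 0 and 1. The CATE is $\tau=p_1-p_0$.

As in [1], the RCT is run in the same population and has no sampling error. Its event rates are $\mu_t=\mathbb E\,p_t(X)$. With $\sigma$ the logistic function, these give

$$\mathrm{ATE}=\mu_1-\mu_0,\qquad \gamma=\sigma^{-1}(\mu_1)-\sigma^{-1}(\mu_0).$$

The offset assumption states that, for some constant $\beta$,

$$\sigma^{-1}(p_1(x))-\sigma^{-1}(p_0(x))=\beta\quad\text{for all }x. \tag{1}$$

Under (1), the quantities $\beta$, $\gamma$, ATE and $\tau(x)$ have the same sign. If one of them is zero then $\tau\equiv0$, so we take $\beta\neq0$ whenever (1) is assumed.

### 2.1 Bounded unobserved confounding

Fix a known $\Lambda>1$. A *mechanism* is a joint distribution of $(X,U,T,Y_0,Y_1)$, with $U$ unobserved, such that $(Y_0,Y_1)\perp T\mid X,U$ and

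$$\frac1\Lambda\le\frac{\Pr(T=1\mid X,U)/\Pr(T=0\mid X,U)}{e_1(X)/e_0(X)}\le\Lambda. \tag{2}$$

This is the marginal sensitivity model [2]. An *offset mechanism* is a mechanism that also satisfies (1).

Put $\ell_t=e_t+(1-e_t)/\Lambda$ and $u_t=e_t+(1-e_t)\Lambda$, and define the interval

$$I_t(x)=\Big\{p:\ \ell_t\le \frac{p}{q_t}\le u_t,\quad \ell_t\le\frac{1-p}{1-q_t}\le u_t\Big\}\subset(0,1).$$

The following lemma is the binary-outcome form of known sharp bounds [4, 5]. Appendix A.1 includes a proof.

**Lemma 1.** *Functions $p_0,p_1$ are the risks of a mechanism with observational distribution $q$ if and only if $p_t(x)\in I_t(x)$ for all $t,x$. The confounder $U$ can be taken to be binary.*

Since $u_0=\Lambda\ell_1$ and $u_1=\Lambda\ell_0$, we have

$$\frac{u_0}{\ell_0}\cdot\frac{u_1}{\ell_1}=\Lambda^2. \tag{3}$$

Poor overlap thus increases the uncertainty in one arm and decreases it in the other by the same factor.

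### 2.2 The shape of the CATE

Writing $\tau=p_1(1-p_0)-p_0(1-p_1)$ and using (1) gives

$$\tau=2\sinh(\beta/2)\sqrt{p_0(1-p_0)\,p_1(1-p_1)}. \tag{4}$$

Define a positive function that depends only on $q$ and $\Lambda$:

$$v(x)=2\Big(\min_{p\in I_0(x)}p(1-p)\cdot\min_{p\in I_1(x)}p(1-p)\Big)^{1/2}.$$

Each minimum is attained at an endpoint. For $p,p'\in I_t$, both $p'/p$ and $(1-p')/(1-p)$ are at most $u_t/\ell_t$, and one of them is at most 1. Hence $p(1-p)$ varies over $I_t$ by at most a factor $u_t/\ell_t$. By (3) and (4), every offset mechanism satisfies

$$\tau(x)=\sinh(\beta/2)\,v(x)\,r(x),\qquad 1\le r(x)\le\Lambda. \tag{5}$$

The cohort therefore gives the shape of the CATE within a factor $\Lambda$. The trial is needed for its scale.

### 2.3 Metric and baseline

Let $\|f\|^2=\mathbb E f(X)^2$. Following [1], we measure error by the precision in estimation of heterogeneous effects [8],

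$$\mathrm{PEHE}(\hat\tau)=\|\hat\tau-\tau\|.$$

The *ATE-baseline* predicts the ATE for everyone, and its PEHE is $\mathrm{SD}(\tau)$. The coefficient of variation of the CATE is $\mathrm{CV}=\mathrm{SD}(\tau)/|\mathrm{ATE}|$.

An *estimator* may use $\Lambda$, the whole distribution $q$ and a specified trial summary. It may be randomized, in which case $\mathrm{PEHE}^2$ includes an expectation over its randomness. Our lower bounds therefore apply to observational samples of every size.

## 3 What the marginal odds-ratio determines

### 3.1 An upper bound for all covariate distributions

By (5), we need to bound $\sinh(\beta/2)$. The marginal odds-ratio alone gives no upper bound, because non-collapsibility allows an arbitrarily large $\beta$ for a fixed $\gamma>0$. Combined with a confounded cohort, it does give one.

**Theorem 1.** *If two offset mechanisms have the same $q$ and the same $\gamma$, then*

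$$\frac1\Lambda\le\frac{\sinh(\beta'/2)}{\sinh(\beta/2)}\le\Lambda
\qquad\text{and}\qquad
\frac1{\Lambda^2}\le\frac{\tau'(x)}{\tau(x)}\le\Lambda^2\quad\text{for all }x.$$

*If they have the same $q$ and the same $\beta$, then $\Lambda^{-1}\le\tau'(x)/\tau(x)\le\Lambda$ for all $x$.*

The main step is a comparison principle that does not involve confounding.

**Lemma 2.** *Let $(p_0,p_1)$ and $(p_0',p_1')$ be risks in $(0,1)$ on the same population, satisfying (1) with constants $\beta,\beta'>0$. Suppose that for all $x$,*

$$\frac{p_1'}{p_0'}>\frac{p_1}{p_0}\qquad\text{and}\qquad\frac{1-p_0'}{1-p_1'}>\frac{1-p_0}{1-p_1}.$$

*Then both inequalities also hold for the marginal risks, and so $\gamma'>\gamma$.*

A marginal risk ratio is a weighted average of conditional risk ratios, but the weights differ between the two pairs. The lemma shows that, with constant odds-ratios, this change of weights cannot reverse the comparison. Both proofs are in Appendix A.2.

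### 3.2 The exact cost of non-collapsibility

For a trial summary $S$, define the minimax relative error

$$\mathcal R(S)=\inf_{\hat\tau}\ \sup\ \frac{\mathrm{PEHE}(\hat\tau)}{\|\tau\|}.$$

The infimum is over estimators that use $q$ and $S$. The supremum is over all offset mechanisms, on all covariate spaces.

**Theorem 2.** *(a) The minimax relative errors are*

$$\mathcal R(\gamma)=\mathcal R(\mu_0,\mu_1)=\frac{\Lambda^2-1}{\Lambda^2+1},\qquad
\mathcal R(\beta)=\mathcal R(\beta,\mu_0,\mu_1)=\frac{\Lambda-1}{\Lambda+1}.$$

*The lower bounds already hold with finitely many covariate values, binary $U$ and $e_t\equiv1/2$.*

*(b) Let $0<\mu_0<\mu_1<1$ and $K<\Lambda^2$. There are two offset mechanisms with these event rates and the same $q$ such that $\tau'/\tau>K$ on a stratum of positive probability.*

The proof is in Appendix A.4. Part (a) shows that reporting both event rates does not make up for the missing conditional odds-ratio. Part (b) shows that the factor $\Lambda^2$ is sharp for every non-null trial result.

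**Rare outcomes.** The examples for the factor $\Lambda^2$ contain risks near 0 together with risks near 1. If all risks are known to be at most $\rho<1$, the factor improves to $\Lambda\min\{\Lambda,(1-\rho)^{-1}\}$ (Appendix A.2).

## 4 How much variation is needed to beat the ATE-baseline

### 4.1 With the offset assumption

The baseline uses the ATE, so we give competing estimators the ATE as well. Define

$$\hat\tau_v(x)=\mathrm{ATE}\cdot\Big(1+\frac{2\,(v(x)-\mathbb Ev)}{\|v\|+\mathbb Ev}\Big),
\qquad \theta=\frac{\Lambda-1}{2\sqrt\Lambda}. \tag{6}$$

This estimator averages to the trial's ATE and requires no optimization.

**Theorem 3.** *(a) For every offset mechanism with $\mathrm{CV}>\theta$,*

$$\mathrm{PEHE}(\hat\tau_v)^2\le \mathrm{SD}(\tau)^2-2\,\mathrm{ATE}^2\Big(\sqrt{\tfrac{1+\mathrm{CV}^2}{1+\theta^2}}-1\Big)<\mathrm{SD}(\tau)^2 .$$

*(b) For every $\theta'<\theta$ and $\beta\ne0$, there is a finite family of offset mechanisms with this $\beta$, a common $q$, common event rates and a common $\mathrm{CV}>\theta'$. Every estimator based on $(q,\beta,\mu_0,\mu_1)$ has $\mathrm{PEHE}\ge\mathrm{SD}(\tau)$ on at least one member of the family.*

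The proof is in Appendix A.3. The threshold is the same whether or not $\beta$ is known. It also stays bounded as the covariate space grows. A single binary covariate already forces a threshold of at least $(\Lambda-1)/(\Lambda+1)$. For $\Lambda=2$ this is $0.333$, while $\theta\approx0.354$ suffices in every dimension.

### 4.2 Without the offset assumption

**Proposition 1.** *Over all mechanisms, the minimax PEHE is $(\Lambda-1)/(2\Lambda)$, whether or not the event rates are known. An estimator that uses only $q$ beats the ATE-baseline whenever $\mathrm{SD}(\tau)$ exceeds this value. No estimator based on $(q,\mu_0,\mu_1)$ has a smaller threshold.*

The proof is in Appendix A.5. In the worst case, then, the marginal constraint alone does not help. Table 1 collects the constants.

**Table 1.** Sharp worst-case constants.

| Quantity | Offset assumption | Value | $\Lambda=1.2$ | $\Lambda=1.5$ | $\Lambda=2$ |
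|---|---|---|---|---|---|
| Relative error, $\beta$ known | yes | $(\Lambda-1)/(\Lambda+1)$ | 0.091 | 0.200 | 0.333 |
| Relative error, $\gamma$ known | yes | $(\Lambda^2-1)/(\Lambda^2+1)$ | 0.180 | 0.385 | 0.600 |
| Threshold on CV, ATE known | yes | $(\Lambda-1)/(2\sqrt\Lambda)$ | 0.091 | 0.204 | 0.354 |
| Threshold on $\mathrm{SD}(\tau)$ | no | $(\Lambda-1)/(2\Lambda)$ | 0.083 | 0.167 | 0.250 |

## 5 Marginally constrained models under bounded confounding

We now compare the estimators of [1] with these limits. We use their population versions with the constraint imposed exactly. The implementation in [1] approximates this by increasing a penalty weight.

For fitted risks $g=(g_0,g_1)$, the MCM minimizes

$$\mathcal D(g)=\mathbb E\sum_t e_t(X)\,\mathrm{KL}\big(q_t(X),g_t(X)\big)
\quad\text{subject to}\quad
M(g):=\sigma^{-1}(\mathbb Eg_1)-\sigma^{-1}(\mathbb Eg_0)=\gamma, \tag{7}$$

where KL is the Bernoulli Kullback–Leibler divergence. The CR-MCM also requires $g$ to have a constant odds-ratio, whose value is fitted. Both estimate the CATE by $g_1-g_0$.

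**Theorem 4.** *For every $\Lambda>1$ there is an $e_*>0$ with the following property. For all $c,C>0$ there is an offset mechanism with binary $X$ and $U$, with $e_t\ge e_*$ and $\mathrm{CV}>c$, on which every MCM solution and every CR-MCM solution has*

$$\mathrm{PEHE}>C\,\|\tau\|\ge C\,\mathrm{SD}(\tau).$$

The proof is in Appendix A.6. In the example, confounding hides part of the treatment effect in a large low-risk stratum. The constraint forces the model to restore this effect somewhere. The likelihood places it in a small high-risk stratum with few untreated patients, although that stratum has no confounding. With the same inputs, the estimator of Theorem 2 has PEHE below $\|\tau\|$.

## 6 Discussion

We found exact worst-case limits for CATE estimation from a cohort with bounded confounding and a marginal trial result. Under the offset assumption, one published odds-ratio controls the relative error at every covariate value. Under that assumption, the variation needed to beat the ATE-baseline is proportional to the ATE. Constrained maximum likelihood has neither guarantee. This does not contradict the experiments in [1], which cover a grid of moderate coefficients. The example in Theorem 4 has extreme risks and small absolute effects.

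The offset assumption is strong, but Theorem 3(a) tolerates violations of it. Its proof uses only that $\tau/v$ has constant sign and varies over $x$ by at most a factor $\Lambda$. Suppose that the log odds-ratio $\beta(x)$ has constant sign and that $\sinh(\beta(x)/2)$ varies by at most a factor $A$. Suppose also that $v$ is replaced by a positive estimate $\hat v$ such that $\hat v/v$ varies by at most a factor $B$. Then the conclusion holds with $\Lambda AB$ in place of $\Lambda$ in the definition of $\theta$.

Other work uses trials under partial identification in different ways. Li, Litvin and Manski [9] bound personalized treatment response from published subgroup analyses. De Bartolomeis et al. [10] use trial data to bound the strength of confounding from below. Here the trial supplies only population-level summaries, and an upper bound on confounding is assumed.

Our constants are sharp over all observational distributions, and a particular distribution may allow tighter bounds. The optimal estimator based only on $\gamma$ involves an infimum over compatible mechanisms, whose computation we have not studied. Future work could address this, along with sampling error in both studies.

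## A Appendix

Replacing $Y$ by $1-Y$ reverses the signs of all effects and leaves $v$ unchanged. We therefore take $\beta>0$ for offset mechanisms.

### A.1 Compatible risks

*Proof of Lemma 1.* Write $p_t=e_tq_t+(1-e_t)c_t$. In a mechanism, $c_t=\Pr(Y_t=1\mid T=1-t,x)$. The condition $p_t\in I_t$ is equivalent to

$$\frac{c_t}{q_t},\ \frac{1-c_t}{1-q_t}\in[\Lambda^{-1},\Lambda]. \tag{8}$$

By Bayes' rule, (2) says that the laws of $U$ given $(T=1,x)$ and given $(T=0,x)$ have density ratio in $[\Lambda^{-1},\Lambda]$. Integrating $\Pr(Y_t=1\mid x,U)$ and its complement against these laws gives (8).

Conversely, assume (8). Draw $(X,T)$ from $q$. Set $U=T$ with probability $\Lambda/(1+\Lambda)$, and $U=1-T$ otherwise. Then (2) holds. Given $(X,U)$, draw $Y_0,Y_1$ independently of each other and of $T$, where $Y_t$ has success probability

$$\frac{\Lambda q_t-c_t}{\Lambda-1}\ \text{ if }U=t,\qquad\frac{\Lambda c_t-q_t}{\Lambda-1}\ \text{ if }U=1-t.$$

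These numbers lie in $[0,1]$ by (8). Their average is $q_t$ given $T=t$, and $c_t$ given $T=1-t$. ∎

The lower bounds use the following consequence.

**Lemma 3.** *Fix $e_t$, and let $p,p'\in(0,1)$ depend on $\varepsilon\to0$. Suppose that one of the following holds:*

*(i) $p'/p\to1$ and $(1-p')/(1-p)\to1$;*

*(ii) $p,p'\to0$, and $p'/p$ has a limit strictly between $\ell_t/u_t$ and $u_t/\ell_t$;*

*(iii) condition (ii) holds for $1-p$ and $1-p'$.*

*Then for small $\varepsilon$ there is a $q_t\in(0,1)$ such that $p,p'\in I_t$.*

*Proof.* Recall that $\ell_t<1<u_t$. In case (i), take $q_t=p$. In case (ii), take $q_t=\sqrt{pp'/(\ell_tu_t)}$. Then $p/q_t$ and $p'/q_t$ eventually lie in $(\ell_t,u_t)$, and the ratios of the complements tend to 1. Case (iii) is symmetric. ∎

### A.2 The comparison principle and Theorem 1

For risks satisfying (1), put

$$s=\frac\beta2,\qquad h=\frac12\log\frac{p_1}{p_0},\qquad j=\frac12\log\frac{1-p_0}{1-p_1},$$

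$$a=\sqrt{p_0p_1},\qquad b=\sqrt{(1-p_0)(1-p_1)}.$$

Then $h,j>0$ and $h+j=s$. We have $\tau=2a\sinh h=2b\sinh j$ by definition, and $\tau=2ab\sinh s$ by (4). Hence

$$\sinh h=b\sinh s,\qquad \sinh j=a\sinh s. \tag{9}$$

*Proof of Lemma 2.* The hypotheses are $h'>h$ and $j'>j$. Define the constants

$$H=\tfrac12\log(\mu_1/\mu_0),\qquad D=s-H,\qquad \Delta=s'-s>0.$$

The ratio $\mu_1/\mu_0$ is a weighted average of $e^{2h}<e^{2s}$, so $D>0$. Put $y=h-H$ and $y'=h'-H$. Then

$$y+j=D,\qquad y'+j'=D+\Delta,\qquad y<y'<y+\Delta.$$

Since $p_1=ae^h$ and $p_0=ae^{-h}$, equation (9) gives

$$p_1-e^{2H}p_0=\frac{2e^H}{\sinh s}\sinh y\,\sinh j,\qquad
p_1'-e^{2H}p_0'=\frac{2e^H}{\sinh s'}\sinh y'\,\sinh j'. \tag{10}$$

By the definition of $H$, the first identity implies $\mathbb E[\sinh y\sinh j]=0$.

Let $\kappa=\sinh(D+\Delta)/\sinh D$. The addition formula shows that for every real $z$,

$$\sinh(z+\Delta)=\kappa\sinh z+\frac{\sinh\Delta}{\sinh D}\sinh(D-z). \tag{11}$$

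Consider the strictly concave function

$$\psi(z)=\sinh z\,\sinh(D+\Delta-z)=\tfrac12\big[\cosh(D+\Delta)-\cosh(2z-D-\Delta)\big].$$

Applying (11) with $z=j$ and with $z=y$ gives

$$\psi(y)=\sinh y\,\sinh(j+\Delta)=\kappa\sinh y\sinh j+\frac{\sinh\Delta}{\sinh D}\sinh^2y,$$

$$\psi(y+\Delta)=\sinh(y+\Delta)\sinh j=\kappa\sinh y\sinh j+\frac{\sinh\Delta}{\sinh D}\sinh^2j.$$

Because $y<y'<y+\Delta$, strict concavity yields

$$\sinh y'\sinh j'=\psi(y')>\kappa\sinh y\sinh j\quad\text{for all }x.$$

The constant $\kappa$ does not depend on $x$, so $\mathbb E[\sinh y'\sinh j']>0$. By (10), $\mu_1'/\mu_0'>e^{2H}=\mu_1/\mu_0$.

Now apply this conclusion to the pairs $(1-p_1,1-p_0)$ and $(1-p_1',1-p_0')$. These have the same odds-ratios as before, with $h$ and $j$ exchanged. We obtain

$$\frac{1-\mu_0'}{1-\mu_1'}>\frac{1-\mu_0}{1-\mu_1}.$$

Multiplying the two marginal inequalities gives $\gamma'>\gamma$. ∎

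*Proof of Theorem 1.* By Lemma 1 and (3), two mechanisms with the same $q$ satisfy $a'\ge a/\Lambda$ and $b'\ge b/\Lambda$. Suppose that $\sinh s'>\Lambda\sinh s$. Then (9) gives $h'>h$ and $j'>j$ for all $x$, and Lemma 2 gives $\gamma'>\gamma$. Hence $\gamma'=\gamma$ implies $\sinh s'\le\Lambda\sinh s$. Exchanging the two mechanisms gives the lower bound. Both statements about $\tau'/\tau$ now follow from (5). ∎

*Rare outcomes.* If all risks are at most $\rho$, then $b\ge1-\rho$. Since $\gamma/2\ge H\ge\operatorname{ess\,inf}h$, equation (9) gives $\sinh(\gamma/2)\ge(1-\rho)\sinh s$. Also $\gamma\le\beta$ by Jensen's inequality, because $p_1$ is a concave function of $p_0$ (see [7]). So $\gamma$ determines $\sinh s$ within a factor $(1-\rho)^{-1}$. The claim in Section 3.2 follows from (5) and Theorem 1.

### A.3 The threshold for beating the baseline

*Proof of Theorem 3(a).* Put $f=\tau/\mathrm{ATE}$, so that $\mathbb Ef=1$ and $\|f\|^2=1+\mathrm{CV}^2$. By (5), $cv\le f\le\Lambda cv$ for a constant $c>0$. Taking expectations in $(f-cv)(\Lambda cv-f)\ge0$ gives

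$$(\Lambda+1)\,c\,\mathbb E[fv]\ge\|f\|^2+\Lambda c^2\|v\|^2\ge2\sqrt\Lambda\,c\,\|f\|\,\|v\|.$$

This step is Cassels' inequality (see [11]). Since $1+\theta^2=(\Lambda+1)^2/(4\Lambda)$, it reads

$$\mathbb E[fv]\ge\|v\|\sqrt{\frac{1+\mathrm{CV}^2}{1+\theta^2}}. \tag{12}$$

Let $k=2/(\|v\|+\mathbb Ev)$. Then $k\operatorname{Var}(v)=2(\|v\|-\mathbb Ev)$, and so

$$\frac{\mathrm{PEHE}(\hat\tau_v)^2}{\mathrm{ATE}^2}
=\mathrm{CV}^2-2k\big(\mathbb E[fv]-\mathbb Ev\big)+k^2\operatorname{Var}(v)
=\mathrm{CV}^2-2k\big(\mathbb E[fv]-\|v\|\big).$$

The claim follows from (12), $\mathrm{CV}>\theta$ and $k\|v\|\ge1$. ∎

*Proof of Theorem 3(b).* Let $X$ be uniform on $\{1,\dots,d\}$ and let $e_t\equiv1/2$, so that $u_t/\ell_t=\Lambda$. Fix $1<L<\Lambda$ and an integer $0<m<d$. For each subset $A$ of size $m$, set $p_0=L\varepsilon$ on $A$ and $p_0=\varepsilon$ elsewhere. Define $p_1$ by (1).

As $\varepsilon\to0$, the two values of each $p_t$ tend to 0 and their ratio tends to $L$. By Lemma 3(ii), one value of $q_t$ is compatible with both. We use this value in every stratum. By Lemma 1, all sets $A$ then give offset mechanisms with the same $q$. By symmetry they also have the same event rates and the same $\mathrm{SD}(\tau)$.

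At each $x$, the average of $\tau_A(x)$ over all sets $A$ is the ATE. An estimator receives the same input for every $A$, so

$$\operatorname{average}_A\|\hat\tau-\tau_A\|^2=\|\hat\tau-\mathrm{ATE}\|^2+\mathrm{SD}(\tau)^2.$$

Hence $\mathrm{PEHE}\ge\mathrm{SD}(\tau)$ for some $A$.

The ratio of the two values of $\tau_A$ also tends to $L$. With $\pi=m/d$,

$$\mathrm{CV}\to\frac{(L-1)\sqrt{\pi(1-\pi)}}{1+(L-1)\pi}.$$

This tends to $\theta$ as $L\to\Lambda$ and $\pi\to1/(1+\Lambda)$. For $d=2$ and $m=1$, it tends to $(\Lambda-1)/(\Lambda+1)$ as $L\to\Lambda$. ∎

The same arrangement of two levels on subsets of relative size $1/(1+\Lambda)$ appears in optimal schemes for local differential privacy [12].

### A.4 The minimax relative errors

*Upper bounds in Theorem 2(a).* Suppose that a known function $f$ satisfies $1\le\tau/f\le K$. Then $\hat\tau=2Kf/(K+1)$ satisfies

$$|\hat\tau(x)-\tau(x)|\le\frac{K-1}{K+1}\,|\tau(x)|\quad\text{for all }x.$$

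If $\beta$ is known, take $f=\sinh(\beta/2)\,v$ and $K=\Lambda$, by (5).

If $\gamma$ is known, let $s_*$ be the infimum of $\sinh(\beta/2)$ over offset mechanisms with the given $(q,\gamma)$. Theorem 1 shows that $s_*>0$ and that $s_*\le\sinh(\beta/2)\le\Lambda s_*$ for each of them. Take $f=s_*v$ and $K=\Lambda^2$. The event rates determine $\gamma$, so this estimator also covers that case.

*Lower bound when $\beta$ is known.* In the family of Appendix A.3, every estimator has

$$\frac{\mathrm{PEHE}}{\|\tau\|}\ge\frac{\mathrm{CV}}{\sqrt{1+\mathrm{CV}^2}}$$

on some member. The right side approaches $\theta/\sqrt{1+\theta^2}=(\Lambda-1)/(\Lambda+1)$. This family also shows that the factor $\Lambda$ for known $\beta$ in Theorem 1 is sharp.

*Lower bound when the event rates are known.* Fix $1<L<\Lambda$ and $w\in(0,1)$, and put $\eta=w^{3/4}$. Let $X=(Z,W)$ have independent binary components, with $\Pr(Z=1)=w$ and $\Pr(W=1)=1/2$. Let $e_t\equiv1/2$, and write $F_\beta(y)=\sigma(\sigma^{-1}(y)+\beta)$. Given numbers $y_0,y_1\in(0,1)$, define

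$$(p_0,p_1)=\begin{cases}\big(y_Z,\ F_\beta(y_Z)\big)&\text{if }W=0,\\[2pt] \big(1-F_\beta(y_Z),\ 1-y_Z\big)&\text{if }W=1.\end{cases}$$

These risks satisfy (1), with $\tau=F_\beta(y_Z)-y_Z$ and $\mu_0+\mu_1=1$. The ATE therefore determines both event rates.

For the first mechanism, take $\beta=\varepsilon$ and $(y_1,y_0)=(\varepsilon,L\eta\varepsilon)$. For the second, take $(y_1',y_0')=(L\varepsilon,\eta\varepsilon)$, and choose $\beta'$ so that the two ATEs are equal. The ATE is continuous and strictly increasing in $\beta'$, and $F_\beta(y)-y\sim\beta y$ as $\beta,y\to0$. So $\beta'$ exists for small $\varepsilon$, and

$$\frac{\beta'}{\varepsilon}\to k:=\frac{w+(1-w)L\eta}{wL+(1-w)\eta}.$$

In each arm and stratum, the two risks or their complements tend to 0, with ratio tending to $L$ or $1/L$. By Lemmas 1 and 3, the mechanisms can be given the same $q$.

List the values on $Z=1$ first and those on $Z=0$ second. As $\varepsilon\to0$,

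$$\tau/\varepsilon^2\to(1,\ L\eta),\qquad\tau'/\varepsilon^2\to(kL,\ k\eta).$$

Now let $w\to0$. Since $w/\eta\to0$, we have $k\to L$. Since $\eta^2/w\to0$, the stratum $Z=1$ dominates all the norms. Therefore

$$\lim_{w\to0}\lim_{\varepsilon\to0}\frac{\|\tau'-\tau\|}{\|\tau\|+\|\tau'\|}=\frac{L^2-1}{L^2+1}.$$

An estimator receives the same input under both mechanisms. By the triangle inequality, its relative error under one of them is at least $\|\tau'-\tau\|/(\|\tau\|+\|\tau'\|)$. Letting $L\to\Lambda$ completes the proof of (a). ∎

*Proof of Theorem 2(b).* Choose $1<L<\Lambda$ with $L^2>K$. Use three strata, with probabilities

$$w_1=\frac{\mu_0+\mu_1}2,\qquad w_2=\frac{1-\mu_0}2,\qquad w_3=\frac{1-\mu_1}2.$$

Put $z=e^{-\beta}$, $p_0(1)=y_1$, $p_1(2)=y_2$ and $p_1(3)=\eta$. By (1), the other risks are

$$p_1(1)=\frac{y_1}{y_1+z(1-y_1)},\qquad p_0(2)=\frac{zy_2}{zy_2+1-y_2},\qquad p_0(3)=\frac{z\eta}{z\eta+1-\eta}.$$

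At $z=\eta=0$ the event rates are $(w_1y_1,\ w_1+w_2y_2)$. They equal $(\mu_0,\mu_1)$ when

$$y_1=\frac{\mu_0}{w_1}\in(0,1),\qquad y_2=\frac{\mu_1-\mu_0}{1-\mu_0}\in(0,1).$$

The Jacobian in $(y_1,y_2)$ at this point is $\operatorname{diag}(w_1,w_2)$. By the implicit function theorem, $y_1,y_2$ can be chosen as continuous functions of small $(z,\eta)$ so that the event rates remain exactly $(\mu_0,\mu_1)$.

Compare $(z,\eta)=(L^2\varepsilon,\varepsilon)$ with $(z',\eta')=(\varepsilon,L^2\varepsilon)$. As $\varepsilon\to0$, the risks $p_0(1)$, $p_1(2)$ and $p_0(3)$ fall under Lemma 3(i). The quantities $1-p_1(1)$, $p_0(2)$ and $p_1(3)$ tend to 0, and their ratios between the two mechanisms tend to $L^{-2}$, $L^{-2}$ and $L^2$.

Each stratum thus has only one arm $t$ that is not covered by case (i). Since $u_t/\ell_t\to\Lambda^2$ as $e_t\to0$, we can fix $e_t$ in that arm so that $u_t/\ell_t>L^2$. Lemmas 1 and 3 then give two mechanisms with the same $q$. Finally, $\tau'(3)/\tau(3)\to L^2>K$. ∎

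### A.5 The minimax error without the offset assumption

*Proof of Proposition 1.* The interval $I_t$ is contained in $[\ell_tq_t,\ 1-\ell_t(1-q_t)]$. Its length is therefore at most $1-\ell_t=(1-e_t)(1-1/\Lambda)$, and the two lengths sum to at most $1-1/\Lambda$. Estimating each $p_t$ by the midpoint of $I_t$ gives a CATE error of at most $\omega:=(\Lambda-1)/(2\Lambda)$ at every $x$.

For the lower bound, let $X$ be uniform on $\{-1,1\}$ and let $e_t=q_t=1/2$. Since $\ell_t+u_t\ge2$, we have $I_t=[(1-\omega)/2,(1+\omega)/2]$. The two choices

$$p_1(x)=\frac{1\pm\omega x}2,\qquad p_0(x)=\frac{1\mp\omega x}2$$

have the same $q$, and both have event rates $(1/2,1/2)$. Their CATEs $\pm\omega x$ have standard deviation $\omega$ and are at distance $2\omega$. Every estimator has $\mathrm{PEHE}\ge\omega$ for one of them. ∎

### A.6 Unbounded relative error of MCM and CR-MCM

*Proof of Theorem 4.* Write $J(a,b)=a\log(a/b)-a+b$. We use three standard facts:

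- $\mathrm{KL}(a,b)=\mathrm{KL}(1-a,1-b)$.
- $\mathrm{KL}(a,b)\ge(\sqrt a-\sqrt b)^2$.
- If $a_\varepsilon/\varepsilon\to a>0$ and $b_\varepsilon/\varepsilon\to b>0$, then $\mathrm{KL}(a_\varepsilon,b_\varepsilon)/\varepsilon\to J(a,b)$.

**The mechanism.** Put $\delta=(\Lambda-1)/(\Lambda+1)$ and $B=J(1,1-\delta)+2\delta$. Choose $R>8/\delta$, depending only on $\Lambda$, so large that

$$\big(\sqrt{1-\delta}+\sqrt{8B/R}\big)^2\le1-\delta/2. \tag{13}$$

Set $\beta=\log R$ and $e_*=1/R$. Let $\Pr(X=1)=w\le1/2$, with $w$ small enough that $k:=2c/\sqrt w\ge1$. Put

$$e_1(0)=\tfrac12,\qquad e_0(1)=\tfrac1R,\qquad p_1(0)=\varepsilon,\qquad 1-p_0(1)=k\varepsilon.$$

Until the last step, $w$ is fixed and $\varepsilon\to0$. By (1), $p_0(0)\sim\varepsilon/R$ and $1-p_1(1)\sim k\varepsilon/R$.

Take $q_t(x)=p_t(x)$, except that $q_1(0)=(1-\delta)\varepsilon$. Since $1/(1-\delta)=(1+\Lambda)/2=u_1(0)$, Lemma 1 gives an offset mechanism with binary $U$ for small $\varepsilon$. It satisfies

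$$\frac{\mathrm{ATE}}{\varepsilon}\to\Big(1-\frac1R\Big)(1-w+wk),\qquad
\mathrm{CV}\to\frac{\sqrt{w(1-w)}\,(k-1)}{1-w+wk},\qquad
\|\tau\|\le\varepsilon\sqrt{1+4c^2}. \tag{14}$$

Solutions of (7) exist for both models. Indeed, the sublevel sets of $\mathcal D$ are compact in $(0,1)^4$, the constraints are closed, and $p$ is feasible.

**The constraint.** Suppose that $g_t(0)=O(\varepsilon)$ and $1-g_t(1)=O(\varepsilon)$ for both $t$. Then $\mathbb Eg_t=w+O(\varepsilon)$, and the mean value theorem gives

$$M(g)=\frac{\mathbb E[g_1-g_0]}{w(1-w)}\,(1+O(\varepsilon)).$$

The same holds for $p$, so

$$\frac{M(g)}{\gamma}=\frac{\mathbb E[g_1-g_0]}{\mathrm{ATE}}\,(1+O(\varepsilon)). \tag{15}$$

**A feasible model with small loss.** Consider the model with constant log odds-ratio $\beta$, with $g_1(0)=(1-\delta)\varepsilon$ and $1-g_0(1)=y\varepsilon$. By (15),

$$\frac{M(g)}\gamma\to\frac{(1-w)(1-\delta)+wy}{1-w+wk}.$$

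This limit is increasing in $y$ and equals 1 at $y^*=k+\delta(1-w)/w$. By the intermediate value theorem, there are $y_\varepsilon\to y^*$ for which $M(g)=\gamma$ exactly. For this model,

$$\frac{\mathcal D(g)}\varepsilon\to\frac{1-w}{2R}J(1,1-\delta)+\frac wR\Big(2-\frac1R\Big)J(k,y^*)\le\frac BR,$$

because $J(k,y^*)\le y^*-k\le\delta/w$. The model is feasible for both MCM and CR-MCM. Hence, for small $\varepsilon$, every solution $\hat g$ of either problem has $\mathcal D(\hat g)\le2B\varepsilon/R$.

**Every solution has a large error.** The four cells $(t,x)$ have positive probabilities that do not depend on $\varepsilon$. The lower bound on KL therefore gives $\hat g_t(0)=O(\varepsilon)$ and $1-\hat g_t(1)=O(\varepsilon)$, uniformly over solutions. Put $\hat\tau=\hat g_1-\hat g_0$. By (14), (15), $k\ge1$ and $1/R<\delta/8$,

$$\mathbb E\hat\tau\ge(1-\delta/4)\,\varepsilon\quad\text{for small }\varepsilon.$$

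The cell $(t,x)=(1,0)$ has probability at least $1/4$, so

$$\Big(\sqrt{\hat g_1(0)}-\sqrt{(1-\delta)\varepsilon}\Big)^2\le\frac{8B\varepsilon}R.$$

By (13), $(1-w)\hat\tau(0)\le\hat g_1(0)\le(1-\delta/2)\varepsilon$. Subtracting this from the bound on $\mathbb E\hat\tau$ gives $w\hat\tau(1)\ge\delta\varepsilon/4$. Since $\tau(1)\le k\varepsilon$,

$$\frac{\mathrm{PEHE}(\hat\tau)}{\|\tau\|}\ge\frac{\sqrt w\,\big(\hat\tau(1)-\tau(1)\big)}{\varepsilon\sqrt{1+4c^2}}\ge\frac{\delta/(4\sqrt w)-2c}{\sqrt{1+4c^2}}.$$

As $w\to0$, the right side tends to infinity and the limit of the CV in (14) tends to $2c$. Choosing first $w$ and then $\varepsilon$ small enough proves the theorem. ∎
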